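# A Short Proof of the Bias and Variance Expansions for Kernel Estimates of Regression Derivatives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horng (2004) gave the asymptotic bias and variance of a boundary-corrected kernel estimator of a regression derivative when the design density is known. We derive both from one application of dominated convergence, treating interior and boundary points and all orders together. The regression function and the conditional second moment are assumed bounded. At the point of interest, the design density must be positive and continuous, the second moment continuous, and the regression function $p+1$ times differentiable. The kernel needs only finitely many moments and a nonsingular moment matrix.

The published variance formula can fail under the published assumptions. We prove that it holds exactly when an explicit tail term tends to zero, as it does for compactly supported kernels. We also correct an interchange of the left and right boundary moments.

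**Key words:** kernel regression estimator, derivatives, boundary effects, equivalent kernel, dominated convergence.

## 1. Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $X$ has a known density $f$ on a closed interval $I$, bounded or not. The aim is to estimate the $d$-th derivative of $m(y)=E[Y\mid X=y]$. Kernel methods for this problem were studied by Gasser and Müller (1984) and by Mack and Müller (1989), who smooth the ratios $Y_i/f(X_i)$. Horng (2004) modified the latter estimator to remove its boundary effects.

To describe the modification, fix integers $0\le d\le p$, a kernel $K$ and a bandwidth $h>0$. Let $U(u)=(1,u,\dots,u^p)'$, let $e_0,\dots,e_p$ be the coordinate vectors, and put

$$\Omega_h=\{u:x+hu\in I\},\qquad A_h=\int_{\Omega_h}U(u)U(u)'K(u)\,du .$$

When $A_h$ is invertible, the estimator obtained from Horng's quadratic form is

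$$\tilde m(x)=\frac{d!}{nh^{d+1}}\sum_{i=1}^n L_h\Big(\frac{X_i-x}{h}\Big)\frac{Y_i}{f(X_i)},\qquad L_h(u)=e_d'A_h^{-1}U(u)K(u)1_{\Omega_h}(u). \tag{1.1}$$

By Cramer's rule this is $d!$ times the sum in his equation (1.5). Since $\int L_hU'\,du=e_d'A_h^{-1}A_h=e_d'$, we have

$$\int u^jL_h(u)\,du=\begin{cases}1,&j=d,\\ 0,&0\le j\le p,\ j\ne d.\end{cases} \tag{1.2}$$

The function $L_h$ is the familiar equivalent kernel of local polynomial fitting; see Müller (1987), Jones (1993), Ruppert and Wand (1994), and Fan and Gijbels (1996).

Horng's main result is the expansion of the bias and variance of (1.1), given in his Theorem 2.1 and, at the boundary, in his Theorems 2.3 and 2.4. His proof uses four lemmas, for which the reader is referred to Fan and Gijbels (1992), and it is written out for $p=d=1$ at the left endpoint.

The shortest earlier approach known to us expands $m$ about $x$ and applies (1.2). For a compactly supported kernel at a fixed interior point this takes a few lines, and our argument reduces to it. In general it needs two more steps. If the kernel has unbounded support and $m$ is only locally smooth, the bias integral is cut into a near and a far part, which are estimated separately. This is the method of Parzen (1962), carried out for higher-order bias by Skorski (2019). At the boundary $x$ moves with $h$, so the Taylor remainder must also be controlled uniformly in $x$.

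We remove both steps. We expand about the *fixed limit* $c$ of $x$, which is permissible because (1.2) reproduces derivatives of polynomials wherever they are centred. We then write the remainder as $(y-c)^{p+1}$ times a function that is *bounded on all of* $I$. The bias and the variance both become instances of one limit. The bounded quotient is borrowed from the standard proof of Voronovskaya's theorem (see Lorentz, 1953), and the limit is the usual dominated convergence argument for approximate identities. Our contribution is to combine them in this setting and to determine when the variance formula is valid.

Section 2 states the results, and Section 3 proves them.

## 2. Asymptotic results

Fix $c\in I$ and a real number $\eta$, and let

$$x=c+\eta h .$$

We require $\eta\ge0$ if $c$ is the left endpoint of $I$, and $\eta\le0$ if it is the right endpoint. A fixed point corresponds to $\eta=0$. As $h\downarrow0$, the sets $\Omega_h=\{u:c+h(\eta+u)\in I\}$ increase to

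$$\Omega=\begin{cases}\mathbb R,&c\text{ interior},\\ [-\eta,\infty),&c\text{ the left endpoint},\\ (-\infty,-\eta],&c\text{ the right endpoint}.\end{cases}$$

Write $v^2(y)=E[Y^2\mid X=y]$ and $w=v^2/f$, and set $m=v^2=w=0$ wherever $f=0$. Let

$$\mu_j=\int_\Omega u^jK(u)\,du,\qquad D=(\mu_{i+j})_{0\le i,j\le p}.$$

Number the columns of $D$ from $0$ to $p$. Replacing column $d$ by $(\mu_{p+1},\dots,\mu_{2p+1})'$ gives a matrix $J$, and replacing it by $U(u)$ gives a matrix $N(u)$. Bars around a matrix denote its determinant. We assume the following, with continuity and derivatives one-sided at an endpoint.

**(A1)** The functions $m$ and $v^2$ are bounded on $I$, the functions $f$ and $v^2$ are continuous at $c$, $f(c)>0$, and $m^{(p+1)}(c)$ exists.

**(A2)** $\int_\Omega(1+|u|)^{2p+1}|K(u)|\,du<\infty$, $\ \int_\Omega(1+|u|)^{2p}K^2(u)\,du<\infty$, and $|D|\ne0$.

These conditions follow from Horng's, together with what is needed for his constants to be defined. The kernel need not be symmetric or nonnegative, or have integral one.

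By (A1) we can choose $\delta\in(0,\infty]$ such that $w$ is bounded on $\{y\in I:|y-c|\le\delta\}$. Define

$$\rho_h=\int_{\{u\in\Omega_h:\ |x+hu-c|>\delta\}}L_h^2(u)\,w(x+hu)\,du\ \in[0,\infty].$$

**Theorem 2.1.** *Assume (A1) and (A2). Then $A_h$ is invertible for small $h$, and as $h\to0$, uniformly in $n$,*

$$E\tilde m(x)-m^{(d)}(x)=\frac{d!}{(p+1)!}\,\frac{|J|}{|D|}\,m^{(p+1)}(c)\,h^{p+1-d}+o(h^{p+1-d}), \tag{2.1}$$

$$\operatorname{Var}\tilde m(x)=\frac{(d!)^2}{nh^{2d+1}}\left[\frac{v^2(c)}{f(c)}\,\frac{\int_\Omega K^2(u)|N(u)|^2\,du}{|D|^2}+\rho_h+o(1)\right]. \tag{2.2}$$

Horng's variance formula is (2.2) with $\rho_h$ omitted, so it is true if and only if $\rho_h\to0$.

**Corollary 1.** *Assume (A1) and (A2). The term $\rho_h$ may be omitted from (2.2) in each of the following cases:*

*(i) $v^2/f$ is bounded;*

*(ii) $K$ has compact support;*

*(iii) $K(u)=O(|u|^{-k})$ as $|u|\to\infty$ for every $k$, and $\int_I(1+|y|)^{-k}w(y)\,dy<\infty$ for some $k$.*

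The kernel condition in (iii) is Horng's own. Taking $I=\mathbb R$ and $\eta=0$ gives the bias formula of his Theorem 2.1 in all cases, and its variance formula in every case where that formula is true.

**Remark 1.** Some condition on $\rho_h$ is unavoidable. Let $K$ be the standard normal density, let $f(y)$ be proportional to $e^{-y^4}$, and let $Y$ be standard normal and independent of $X$. All of Horng's assumptions hold. However, $L_h^2(u)w(x+hu)$ is the square of a nonzero polynomial times $\exp\{(x+hu)^4-u^2\}$, which is not integrable. The variance is therefore infinite for every $n$ and $h$.

We next specialize to the boundary.

**Corollary 2.** *Let $I=[a,b]$, $p=d=1$ and $\theta\ge0$. Take either $c=a$, $x=a+\theta h$, $\Omega=[-\theta,\infty)$, or $c=b$, $x=b-\theta h$, $\Omega=(-\infty,\theta]$. Under (A1) and (A2),*

$$E\tilde m(x)-m'(x)=\frac h2\,\frac{\mu_0\mu_3-\mu_1\mu_2}{\mu_0\mu_2-\mu_1^2}\,m''(c)+o(h).$$

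*If also $\rho_h\to0$, then*

$$\operatorname{Var}\tilde m(x)=\frac{1}{nh^3}\,\frac{v^2(c)}{f(c)}\,\frac{\int_\Omega K^2(u)(\mu_0u-\mu_1)^2\,du}{(\mu_0\mu_2-\mu_1^2)^2}+o\Big(\frac1{nh^3}\Big).$$

**Remark 2.** These are the formulas of Horng's Theorems 2.3 and 2.4, except that he has the two ranges of integration, and the corresponding tails of $K$, interchanged. For symmetric $K$ the interchange reverses the sign of the leading bias and leaves the leading variance unchanged. As a check, take $K=\frac12 1_{[-1,1]}$, $f=1$ on $[0,1]$, $m(y)=y^2/2$ and $x=0$. The bias is exactly $h/2$ for $h\le1$, whereas his formula gives $-h/2$.

**Corollary 3.** *Assume (A1), (A2) and $\rho_h\to0$. If $h\asymp n^{-1/(2p+3)}$, then at interior and boundary points alike*

$$E\big[\tilde m(x)-m^{(d)}(x)\big]^2=O\big(n^{-(2p+2-2d)/(2p+3)}\big).$$

## 3. Proofs

Put $L(u)=e_d'D^{-1}U(u)K(u)1_\Omega(u)$. By Cramer's rule,

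$$\int u^{p+1}L(u)\,du=\frac{|J|}{|D|},\qquad \int L^2(u)\,du=\frac{\int_\Omega K^2(u)|N(u)|^2\,du}{|D|^2}. \tag{3.1}$$

Integrals containing $L_h$ are taken over $\Omega_h$.

**Lemma 3.1.** *Assume (A2). Then $A_h$ is invertible for small $h$. If $\varphi$ is bounded and measurable on $I$ and continuous at $c$, and $Q$ is a polynomial of degree at most $p+1$, then*

$$\int Q(u)L_h(u)\varphi(x+hu)\,du\to\varphi(c)\int QL\,du,\qquad \int L_h^2(u)\varphi(x+hu)\,du\to\varphi(c)\int L^2\,du .$$

**Proof.** Since $\Omega_h\uparrow\Omega$, we have $A_h\to D$. Hence, for small $h$, the matrix $A_h$ is invertible and

$$|L_h(u)|\le C(1+|u|)^p|K(u)|1_\Omega(u). \tag{3.2}$$

Also $L_h(u)\to L(u)$ and $x+hu\to c$ for each $u$. Both limits follow by dominated convergence, using (3.2) and (A2). ∎

**Proof of Theorem 2.1.** The estimator is the average of $n$ independent copies of

$$Z=\frac{d!}{h^{d+1}}\,L_h\Big(\frac{X-x}h\Big)\frac{Y}{f(X)} .$$

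This variable is integrable because $E[\,|Y|\mid X]\le v(X)$ is bounded. Conditioning on $X$ and substituting $X=x+hu$ gives

$$EZ=\frac{d!}{h^d}\int L_h(u)\,m(x+hu)\,du,\qquad EZ^2=\frac{(d!)^2}{h^{2d+1}}\int L_h^2(u)\,w(x+hu)\,du. \tag{3.3}$$

*Bias.* Let $P$ be the Taylor polynomial of $m$ at $c$ of degree $p+1$, and define $\varepsilon$ on $I$ by

$$m(y)=P(y)+(y-c)^{p+1}\varepsilon(y),\qquad\varepsilon(c)=0 .$$

By Taylor's theorem with Peano's remainder, $\varepsilon$ is continuous at $c$, and so bounded near $c$. It is bounded away from $c$ as well, because $m$ is bounded and $\deg P\le p+1$.

Insert this expression in (3.3), expand the polynomial $P(x+hu)$ in powers of $u$, and apply (1.2). We obtain the exact identity

$$EZ=P^{(d)}(x)+d!\,h^{p+1-d}\int L_h(u)\left[\frac{m^{(p+1)}(c)}{(p+1)!}\,u^{p+1}+(\eta+u)^{p+1}\varepsilon(x+hu)\right]du .$$

By Lemma 3.1, with $\varphi=1$ and $\varphi=\varepsilon$, and by (3.1), the integral tends to $m^{(p+1)}(c)|J|/\{(p+1)!\,|D|\}$. Since $P^{(d)}$ is the Taylor polynomial of $m^{(d)}$ at $c$ of degree $p+1-d$, and $x-c=\eta h$, Peano's remainder also gives $P^{(d)}(x)=m^{(d)}(x)+o(h^{p+1-d})$. This proves (2.1).

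*Variance.* We have $n\operatorname{Var}\tilde m(x)=EZ^2-(EZ)^2$, and $(EZ)^2=O(1)=o(h^{-2d-1})$ by (2.1). The second integral in (3.3) equals

$$\int L_h^2(u)\varphi(x+hu)\,du+\rho_h,\qquad \varphi(y)=w(y)1_{\{|y-c|\le\delta\}} .$$

This $\varphi$ is bounded and continuous at $c$, so Lemma 3.1 and (3.1) give (2.2). None of the error terms depends on $n$. ∎

**Proof of Corollary 1.** In case (i) take $\delta=\infty$, so that $\rho_h=0$. In case (ii), $\rho_h=0$ for small $h$.

In case (iii) we may take $k\ge2$ in the condition on $w$. If $|y-c|>\delta$ and $h$ is small, then $|y-x|/h\ge|y-c|/(2h)$. By (3.2), $L_h^2(u)\le C|u|^{-k}$ for large $|u|$, uniformly in small $h$. Substituting $y=x+hu$ therefore gives

$$\rho_h\le C'h^{k-1}\int_{\{y\in I:\ |y-c|>\delta\}}|y-c|^{-k}w(y)\,dy\to0 .\qquad ∎$$

**Proof of Corollaries 2 and 3.** For $p=d=1$ we have $|D|=\mu_0\mu_2-\mu_1^2$, $|J|=\mu_0\mu_3-\mu_1\mu_2$ and $|N(u)|=\mu_0u-\mu_1$. Corollary 2 is then Theorem 2.1 with $\eta=\pm\theta$. Corollary 3 follows by adding the square of (2.1) to (2.2). ∎

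## 4. Conclusion

The pointwise bias and variance of Horng's estimator follow from the moment identities (1.2), Taylor's theorem at one fixed point, and dominated convergence. The same calculation serves the interior and both endpoints, for all $p$ and $d$. Under (A1) and (A2) the bias formula always holds, with the boundary moments corrected as in Remark 2. The published variance formula holds precisely when $\rho_h\to0$. Horng's further statements on integrated error and asymptotic normality are not treated here.
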